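\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\allowdisplaybreaks

\title{\bf The Universal Fairness of Maximum Nash Welfare\\ among Welfarist Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For indivisible goods, the maximum Nash welfare (MNW) rule has been characterized among welfarist rules by envy-freeness up to one good and by some of its relaxations.
We consider at once all fairness criteria that each agent checks using her own utility function and that are anonymous, scale-invariant, and closed under limits.
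We show that, on profiles where every agent can receive positive utility, MNW guarantees every such criterion that any welfarist rule guarantees.
For additive utilities, these criteria are exactly the consequences of one explicit inequality.
\end{abstract}

\section{Introduction} \label{sec:intro}

A classical way to divide resources is to measure social welfare by some increasing function of the agents' utilities, and then to pick an allocation of the highest welfare \citep{Moulin03}.
Rules of this form are called \emph{welfarist}.
When the resources are indivisible goods, the leading example is the \emph{maximum Nash welfare (MNW)} rule, whose measure of welfare is the product of the utilities.

The standing of MNW rests on a list of fairness guarantees.
For additive utilities, \citet{CaragiannisKuMo19} proved that its allocations are \emph{envy-free up to one good (EF1)}, and that they give each of the $n$ agents a $\Theta(1/\sqrt{n})$ fraction of her \emph{maximin share} and a $0.618$ fraction of her \emph{pairwise maximin share}.
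The first of these guarantees singles out MNW, as shown by \citet{Suksompong23} for additive welfarist rules and by \citet{YuenSu23} for all welfarist rules with a continuous, strictly increasing welfare function.
Recently, \citet{CelineSuTe26} obtained the same conclusion for envy-freeness and proportionality up to any fixed number of goods.\footnote{For restricted classes of profiles, such as those with normalized or integer utilities, see \citet{EckartPsVe24} and \citet{CelineSuYu26}.}
Each of these results starts from a criterion that MNW is known to satisfy.
They leave open the possibility that another criterion would favor another rule: a welfare function might give up EF1 and obtain in return, say, a constant fraction of the maximin share.
Does any welfarist rule offer a fairness guarantee that MNW does not?

We show that the answer is no for every criterion that an agent checks using her own utility function and that is anonymous, scale-invariant, and closed under limits (Theorem~\ref{thm:main}).
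This class contains the standard envy-based and share-based notions together with their approximations.
As in the work above, guarantees refer to profiles in which all agents can receive positive utility.
The result holds for each number of agents and goods, requires no continuity or symmetry of the welfare function, and applies to additive, submodular, subadditive, and general monotone utilities.
For additive utilities, we also determine the criteria in question.
They are precisely those that agent $i$ finds satisfied whenever no bundle is empty, she values her bundle $A_i$ positively, and
\begin{align} \label{eq:nash}
\sum_{g \in A_j} \frac{u_i(g)}{u_i(A_i) + u_i(g)} \leq 1 \qquad \text{for every other agent } j.
\end{align}
The theorem has a further form that does not mention welfare functions.
If the agents may choose which of finitely many lots of goods to divide, then a criterion in our class is always compatible with Pareto optimality if and only if MNW guarantees it.

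We then examine two ways in which one might hope to escape this conclusion.
The first is to normalize the utilities before maximizing welfare.
For additive utilities, and for criteria whose violations survive the arrival of a new agent holding a single valuable good, we show that a normalized rule guarantees no more to $n+1$ agents than MNW does to $n \geq 2$ agents (Theorem~\ref{thm:normalized}).
The second is to consider properties that concern groups or treat agents unequally.
We show that the scale-invariant guarantees of any welfarist rule are shared by a weighted Nash rule with priority classes, whenever the choice of the latter is free of ties and gives everyone positive utility (Theorem~\ref{thm:weighted}).

It is classical that a welfare ordering which is \emph{itself} scale-invariant must, under mild conditions, be of the Nash type \citep{KanekoNa79,Moulin03}.
Here no invariance is imposed on the ordering, only on the property that it is supposed to deliver.
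Our main proof chains together transfers demanded by fairness until they produce a Pareto-inferior outcome.
Conflicts of this general kind between equity and the Pareto principle are familiar for divisible goods \citep{Tadenuma02,FleurbaeyTr03}, as is the tension between envy-freeness and efficiency in economies with production \citep{PaznerSc74}.
In our setting, MNW marks the exact point at which the conflict begins.

\section{Preliminaries} \label{sec:prelim}

Fix a set $N = \{1, \ldots, n\}$ of $n \geq 2$ agents and a finite set $G$ of goods.
A \emph{utility function} is a monotone function $u : 2^G \to \R_{\geq 0}$ with $u(\emptyset) = 0$; we abbreviate $u(\{g\})$ to $u(g)$.
Its \emph{restriction} to $T \subseteq G$ is given by $u|_T(S) := u(S \cap T)$.
A \emph{domain} is a set $\U$ of utility functions that contains all additive ones and is closed under sums, multiplication by positive constants, and restriction.
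The additive, the submodular, the XOS (maxima of additive functions), and the subadditive utility functions each form a domain, as do all utility functions.

A \emph{profile} is a tuple $\mathbf{u} = (u_1, \ldots, u_n) \in \U^n$.
A \emph{partial allocation} is a tuple $A = (A_1, \ldots, A_n)$ of disjoint subsets of $G$, and it is an \emph{allocation} if these bundles cover $G$.
Its \emph{utility vector} is $\mathbf{u}(A) := (u_1(A_1), \ldots, u_n(A_n))$.
A vector is \emph{positive} if all of its coordinates are, and a profile is \emph{positive-admitting} if some allocation has a positive utility vector.
For vectors $x$ and $y$, we write $x \circ y$ for their coordinatewise product and $\Pi(x)$ for the product of the coordinates of $x$.
We say that $x$ \emph{dominates} $y$ if $x \geq y$ coordinatewise and $x \neq y$.

A \emph{welfare ordering} is a complete and transitive relation $\succeq$ on $[0,\infty)^n$ such that $x \succ y$ whenever $x$ is positive and dominates $y$.\footnote{A function $f$ that is non-decreasing on $[0,\infty)^n$ and strictly increasing on $(0,\infty)^n$, as in the theorem of \citet{YuenSu23}, induces a welfare ordering, since $f(x) > f((x+y)/2) \geq f(y)$ for such $x$ and $y$. The definition also covers orderings such as leximin, which no real function represents.}
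The associated \emph{welfarist rule} can choose any allocation whose utility vector is greatest with respect to $\succeq$.
The rule that compares vectors by $\Pi$ is MNW, and the allocations that it can choose are \emph{MNW allocations}.

A \emph{fairness criterion} $F$ specifies, for each agent $i$ and allocation $A$, the set $F_i(A) \subseteq \U$ of utility functions under which $i$ regards $A$ as fair.
We require three properties.
\begin{itemize}
\item \emph{Scale invariance:} if $u \in F_i(A)$ and $c > 0$, then $cu \in F_i(A)$.
\item \emph{Closedness:} $F_i(A)$ is a closed subset of $\U$, where utility functions are viewed as points of $\R^{2^G}$.
\item \emph{Anonymity:} if $\sigma$ is a permutation of $N$ and $B_{\sigma(j)} = A_j$ for all $j$, then $F_{\sigma(i)}(B) = F_i(A)$.
\end{itemize}
An allocation $A$ \emph{satisfies} $F$ in a profile if $u_i \in F_i(A)$ for all $i \in N$.
A welfarist rule \emph{guarantees} $F$ if, in every positive-admitting profile, at least one of the allocations that it can choose satisfies $F$.

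For examples, let $\alpha \in [0,1]$, and let $\mu^k(u,S)$ be the maximum, over all partitions of $S$ into $k$ bundles, of the least value that $u$ assigns to a bundle.
\begin{itemize}
\item \emph{$\alpha$-EF$k$:} for each $j \neq i$, we have $u(A_i) \geq \alpha\, u(A_j \setminus S)$ for some set $S$ of at most $k$ goods.
\item \emph{$\alpha$-EFX:} for each $j \neq i$ and $g \in A_j$, either $u(g) = 0$ or $u(A_i) \geq \alpha\, u(A_j \setminus \{g\})$.
\item \emph{$\alpha$-MMS} (maximin share): $u(A_i) \geq \alpha\, \mu^n(u,G)$.
\item \emph{$\alpha$-PMMS} (pairwise maximin share): $u(A_i) \geq \alpha\, \mu^2(u, A_i \cup A_j)$ for each $j \neq i$.
\end{itemize}
These are fairness criteria, as is any anonymous notion built from finitely many weak homogeneous linear inequalities in $u$ using ``and'' and ``or''.

Finally, a \emph{menu} is a finite nonempty set of positive-admitting profiles.
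One may think of each profile as describing a separate lot of goods, exactly one of which is to be acquired and divided.
An \emph{outcome} of a menu is a pair $(\mathbf{u}, A)$ of a profile in the menu and an allocation.
It satisfies $F$ if $A$ satisfies $F$ in $\mathbf{u}$, and it is \emph{Pareto optimal} if $\mathbf{u}(A)$ is not dominated by the utility vector of any outcome of the menu.

\section{The Result} \label{sec:result}

We need two lemmas.
The first converts a failure of MNW into a profile where the unfair allocation is the only Nash optimum, and where nobody but the mistreated agent can gain from changing it.

\begin{lemma} \label{lem:isolate}
Suppose that an MNW allocation of some positive-admitting profile does not satisfy a fairness criterion $F$.
Then, for every $i \in N$, there exist a profile $\mathbf{v}$ and an allocation $A$ such that
\begin{enumerate}[label=(\roman*)]
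\item $v_i \notin F_i(A)$;
\item $\mathbf{v}(A) = (1, \ldots, 1)$, and $v_j(G) = 1$ for all $j \neq i$;
\item $\Pi(\mathbf{v}(B)) < 1$ for every partial allocation $B \neq A$.
\end{enumerate}
\end{lemma}

\begin{proof}
By anonymity, it is enough to prove the statement for one agent $i$.
Let $A$ be an MNW allocation of a positive-admitting profile $\mathbf{u}$ with $u_i \notin F_i(A)$.
After rescaling, we may assume that $\mathbf{u}(A) = (1, \ldots, 1)$.
No bundle of $A$ is empty, and by monotonicity $\Pi(\mathbf{u}(B)) \leq 1$ for every partial allocation $B$.

Since $F_i(A)$ is closed, we can fix $\epsilon \in (0,1)$ such that $\bar{u}_i := (1-\epsilon) u_i + \epsilon\, u_i|_{A_i}$ is not in $F_i(A)$.
For $j \neq i$, let $\bar{u}_j := u_j|_{A_j}$.
For $\delta \in (0,1)$ and every $j \in N$, define
\begin{align*}
c_j(S) := \frac{|S \cap A_j|}{|A_j|} \qquad \text{and} \qquad v_j := (1-\delta)\bar{u}_j + \delta c_j \in \U.
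\end{align*}
Statement (ii) is immediate, and (i) holds for all small $\delta$, again by closedness.
As there are finitely many partial allocations, it remains to check that each $B \neq A$ satisfies (iii) for all small $\delta$.

Suppose first that $u_i(B_i) \leq 1$.
Then $\bar{u}_j(B_j) \leq 1$ and $c_j(B_j) \leq 1$ for all $j$.
Because $A$ allocates every good and $B \neq A$, some agent $j$ has $A_j \not\subseteq B_j$, and so $c_j(B_j) < 1$.
Hence $\Pi(\mathbf{v}(B)) < 1$.

Suppose instead that $u_i(B_i) > 1$.
Then $\bar{u}_i(B_i) \leq (1-\epsilon) u_i(B_i) + \epsilon = \gamma\, u_i(B_i)$ for some $\gamma \in (0,1)$, while $\bar{u}_j(B_j) \leq u_j(B_j)$ for $j \neq i$.
Thus $\prod_j \bar{u}_j(B_j) \leq \gamma < 1$, and so $\Pi(\mathbf{v}(B)) < 1$ for all small $\delta$.
\end{proof}

The second lemma concerns changes that can benefit only the poorest agent and that lower the Nash product.
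For a positive vector $z$, let $i(z)$ denote the first index at which $z$ attains its minimum.

\begin{lemma} \label{lem:trap}
For each $i \in N$, let $D_i \subseteq [0,\infty)^n$ be a finite set such that every $d \in D_i$ satisfies
\begin{align} \label{eq:leaky}
\Pi(d) < 1 \qquad \text{and} \qquad d_j \leq 1 \text{ for all } j \neq i.
\end{align}
Then there exists a finite nonempty set $Z$ of positive vectors such that, for all $z \in Z$ and $d \in D_{i(z)}$, the vector $z \circ d$ is dominated by an element of $Z$.
\end{lemma}

\begin{proof}
Raise the $i$-th coordinate and all zero coordinates of each $d \in D_i$ slightly.
This yields a finite set $\hat{D}_i$ of positive vectors satisfying \eqref{eq:leaky} such that each element of $D_i$ is dominated by an element of $\hat{D}_i$.
Choose $\theta \in (0,1)$ and $R \geq 1$ such that every vector in $\bigcup_i \hat{D}_i$ has product at most $\theta$ and all coordinates at most $R$.

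A \emph{walk} is a finite or infinite sequence $z^0, z^1, \ldots$ in which $z^0 = (1, \ldots, 1)$ and each $z^{t+1}$ equals $z^t \circ \hat{d}$ for some $\hat{d} \in \hat{D}_{i(z^t)}$.
Call a walk \emph{admissible} if none of its terms is dominated by an earlier term.

We claim that no infinite walk is admissible.
Along such a walk $\Pi(z^t) \leq \theta^t$, so the least coordinate of $z^t$ is at most $\theta^{t/n}$.
Say that agent $i(z^t)$ is \emph{selected} at time $t$, and let $J \neq \emptyset$ be the set of agents who are selected infinitely often.
If $j$ is selected at time $t$, then $z^{t+1}_j \leq R\,\theta^{t/n}$; otherwise $z^{t+1}_j \leq z^t_j$.
It follows that $z^t_j \to 0$ for every $j \in J$.
Let $s$ be a time from which on only agents in $J$ are selected.
For large $t$, we have $z^t_j < z^s_j$ for $j \in J$ and $z^t_j \leq z^s_j$ for $j \notin J$.
So $z^s$ dominates $z^t$, which proves the claim.

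The finite admissible walks form a finitely branching tree under extension.
By the claim and K\H{o}nig's lemma, this tree is finite.
Let $Z$ be the set of all terms of admissible walks.
Given $z \in Z$ and $d \in D_{i(z)}$, take an admissible walk ending in $z$, and append $z \circ \hat{d}$, where $\hat{d} \in \hat{D}_{i(z)}$ dominates $d$.
If the new walk is admissible, then $z \circ \hat{d} \in Z$.
If not, then $z \circ \hat{d}$ is dominated by an earlier term, which lies in $Z$.
As $z \circ \hat{d}$ dominates $z \circ d$, the lemma follows in both cases.
\end{proof}

We can now describe all fairness criteria that are within the reach of welfarist rules.

\begin{theorem} \label{thm:main}
Fix $n \geq 2$, a set of goods $G$, and a domain $\U$.
For any (scale-invariant, closed, and anonymous) fairness criterion $F$, statements (a)--(c) below are equivalent.
\begin{enumerate}[label=(\alph*)]
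\item In every positive-admitting profile, every MNW allocation satisfies $F$.
\item Some welfarist rule guarantees $F$.\footnote{The rule may depend on $n$, $G$, and $F$, and by our definition of a guarantee, it may break ties in favor of $F$.}
\item Every menu has a Pareto optimal outcome that satisfies $F$.
\end{enumerate}
If $\U$ is the additive domain, they are also equivalent to the following statement.
\begin{enumerate}[label=(\alph*),start=4]
\item For every agent $i$ and every allocation $A$ with no empty bundle, $F_i(A)$ contains all additive $u_i$ that satisfy $u_i(A_i) > 0$ and \eqref{eq:nash}.
\end{enumerate}
\end{theorem}

In particular, if each of several criteria is guaranteed by a welfarist rule of its own, then a single rule guarantees them all.
Since EF1 is among these criteria for additive utilities, the theorem of \citet{YuenSu23} shows that MNW is the only rule with a continuous, strictly increasing welfare function that has this property for all sets of goods.

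Note that menus cannot be replaced by single profiles in (c).
With additive utilities, a $2/3$-MMS allocation always exists \citep{KurokawaPrWa18} and remains $2/3$-MMS under Pareto improvements, but MNW does not guarantee this criterion (see Corollary~\ref{cor:constants}).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (a) implies (b).
It also implies (c): an outcome of a menu with the largest Nash product has a positive utility vector, is therefore Pareto optimal, and is an MNW allocation of its own profile.

Assume now that (a) fails; we show that (b) and (c) both fail.
For each $i \in N$, let $\mathbf{v}^i$ and $A^i$ be given by Lemma~\ref{lem:isolate}, and let
\begin{align*}
D_i := \{ \mathbf{v}^i(B) : B \text{ is an allocation and } B \neq A^i \}.
\end{align*}
By parts (ii) and (iii) of that lemma, these sets satisfy \eqref{eq:leaky}.
Let $Z$ be given by Lemma~\ref{lem:trap}.
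For $z \in Z$ with $i = i(z)$, define the profile $\mathbf{u}^z := (z_1 v^i_1, \ldots, z_n v^i_n)$.
It has two properties.
\begin{itemize}
\item The allocation $A^i$ has utility vector $z$, so $\mathbf{u}^z$ is positive-admitting. By scale invariance, $A^i$ does not satisfy $F$.
\item Every other allocation has utility vector $z \circ d$ for some $d \in D_i$, and this vector is dominated by an element of $Z$.
\end{itemize}
In the menu $\{\mathbf{u}^z : z \in Z\}$, every element of $Z$ is the utility vector of an outcome.
Hence no outcome that satisfies $F$ is Pareto optimal, and (c) fails.
Next, let $\succeq$ be any welfare ordering, and let $z$ be a greatest element of $Z$ with respect to $\succeq$.
For each allocation $B \neq A^{i(z)}$, some $z' \in Z$ dominates $\mathbf{u}^z(B)$, so $z \succeq z' \succ \mathbf{u}^z(B)$.
The rule is thus forced to choose $A^{i(z)}$ in the profile $\mathbf{u}^z$, and (b) fails.

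For the rest of the proof, let $\U$ be the additive domain.
To see that (d) implies (a), we use the single-good transfer argument of \citet{CaragiannisKuMo19}.
Let $A$ be an MNW allocation of a positive-admitting profile; all utilities are then positive and no bundle is empty.
For $j \neq i$ and $g \in A_j$, moving $g$ to agent $i$ does not raise the Nash product, that is,
\begin{align*}
(u_i(A_i) + u_i(g))\,(u_j(A_j) - u_j(g)) \leq u_i(A_i)\, u_j(A_j).
\end{align*}
Equivalently, $u_i(g)/(u_i(A_i) + u_i(g)) \leq u_j(g)/u_j(A_j)$.
Summing over $g \in A_j$ gives \eqref{eq:nash}, so $u_i \in F_i(A)$.

Finally, assume (a), and let $i$, $A$, and $u_i$ be as in (d).
Rescale so that $u_i(A_i) = 1$.
For each $j \neq i$, since $A_j \neq \emptyset$ and \eqref{eq:nash} holds, there is an additive $u_j$ that vanishes outside $A_j$ and satisfies
\begin{align*}
u_j(A_j) = 1 \qquad \text{and} \qquad u_j(g) \geq \frac{u_i(g)}{1 + u_i(g)} \text{ for all } g \in A_j.
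\end{align*}
Let $B$ be any allocation, and put $t_j := u_i(B_i \cap A_j)$ for $j \neq i$.
Then
\begin{align*}
u_j(B_j) \leq 1 - \sum_{g \in B_i \cap A_j} \frac{u_i(g)}{1 + u_i(g)} \leq 1 - \frac{t_j}{1+t_j} = \frac{1}{1+t_j},
\end{align*}
whereas $u_i(B_i) \leq 1 + \sum_{j \neq i} t_j \leq \prod_{j \neq i} (1+t_j)$.
Hence $\Pi(\mathbf{u}(B)) \leq 1 = \Pi(\mathbf{u}(A))$.
So $A$ is an MNW allocation of a positive-admitting profile, and (a) yields $u_i \in F_i(A)$.
\end{proof}

For an agent with positive utility, inequality \eqref{eq:nash} lies between EFX and EF1.
Indeed, replacing $u_i(g)$ in each denominator by the largest value in $A_j$ shows that \eqref{eq:nash} implies EF1, and replacing it by the smallest positive value shows that EFX implies \eqref{eq:nash}.
Observe also that \eqref{eq:nash} was derived from transfers of single goods.
Thus, for additive utilities, a \emph{locally} Nash-optimal allocation \citep{ConitzerFrSh19} with a positive utility vector already satisfies every fairness criterion that any welfarist rule guarantees.

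Theorem~\ref{thm:main} turns each tight analysis of MNW into a tight result about all welfarist rules.
We record some instances, writing $\pi_n := 2/(1+\sqrt{4n-3})$.

\begin{corollary} \label{cor:constants}
Fix $n \geq 2$.
The largest $\alpha$ for which, for every set of goods, some welfarist rule guarantees the stated criterion is
\begin{enumerate}[label=(\roman*)]
\item $\pi_n$ for $\alpha$-MMS, $\pi_2 = (\sqrt{5}-1)/2$ for $\alpha$-PMMS, and $0$ for $\alpha$-EFX, with additive utilities;
\item $1/2$ for $\alpha$-EF1 with submodular utilities, and $1/4$ for $\alpha$-EF1 with XOS or subadditive utilities.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to find the corresponding factors for MNW.

(i) \citet{CaragiannisKuMo19} proved that MNW allocations are $\pi_n$-MMS and $\pi_2$-PMMS, and that these factors are tight for MNW.
Tightness can be read off from (d).
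Let agent $i$ hold one good of value $1$, and let every other bundle consist of two goods that she values at $t$ and $1/t$, so that \eqref{eq:nash} holds with equality.
If $t = 1/\pi_n$, then $1 + (n-1)/t = t$ and her maximin share is $t$.
If $t = 1/\pi_2$, her pairwise maximin share is $t$.
For any $t$, the allocation fails $\alpha$-EFX when $\alpha > 1/t$.

(ii) Let $A$ be an MNW allocation with a positive utility vector, and let $j \neq i$.
For submodular utilities, \citet{CaragiannisKuMo19} proved that $u_i(A_i) \geq u_i(A_i \cup A_j \setminus \{g\}) - u_i(A_i)$ for some $g \in A_j$, which gives $1/2$-EF1.
For subadditive utilities, which include XOS utilities, the factor $1/4$ is to our knowledge due to \citet{WuLiGa25}; we include a short argument.
List the goods of $A_j$, and let $g$ be the first one at which the prefix reaches value $u_j(A_j)/2$ for agent $j$.
Let $S$ and $T$ be the sets of goods before and after $g$.
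If either set is moved to agent $i$, agent $j$ keeps at least half of her utility.
Hence $u_i(S), u_i(T) \leq 2u_i(A_i)$, and so $u_i(A_j \setminus \{g\}) \leq 4u_i(A_i)$.

For the upper bounds, let $G$ consist of a nonempty set $Q$ and one further good $g_j$ for each $j \neq 2$.
Each agent $j \geq 3$ has utility $1$ if she holds $g_j$ and $0$ otherwise, and agent $2$ has utility $s(S) := |S \cap Q|/|Q|$.
With $e(S) := |S \cap \{g_1\}|$, let $u_1$ be either the submodular function $2s + e(1-s)$ or the XOS function $\max\{e, 4s\}$.
For $s \in [0,1]$ we have $(1+s)(1-s) \leq 1$ and $\max\{1,4s\}(1-s) \leq 1$.
So in both cases, giving $Q$ to agent $2$ and $g_j$ to each agent $j \neq 2$ is an MNW allocation.
Agent $1$ has utility $1$, and values $Q$ without any one good at $2(1 - 1/|Q|)$ or $4(1 - 1/|Q|)$, respectively.
Letting $|Q| \to \infty$ finishes the proof.
\end{proof}

\section{Extensions} \label{sec:extensions}

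\subsection{Normalized Utilities}

The profiles $\mathbf{u}^z$ above place the agents on different scales.
A natural response is to apply the welfare ordering only to \emph{normalized} profiles, in which every agent values the set of all goods at $1$.
For two additive agents this helps.
If the agent with the larger maximin share cuts and the other chooses, both obtain at least that share, so leximin satisfies $1$-MMS on normalized profiles.
We show that one additional agent removes the advantage.

In this subsection, all utilities are additive.
Let $F$ be a fairness criterion for $n$ agents and goods $G$, and let $F^+$ be one for $n+1$ agents and goods $G \cup \{g^*\}$, where $g^* \notin G$.
For an allocation $A$ of $G$, let $A^+ := (A_1, \ldots, A_n, \{g^*\})$.
For a utility function $u$ on $G$, let $u^M$ be its extension with $u^M(g^*) = M$.
We say that $F^+$ \emph{extends} $F$ if $u \notin F_i(A)$ implies $u^M \notin F^+_i(A^+)$ for all sufficiently large $M$.
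Each of $\alpha$-EF$k$, $\alpha$-EFX, and $\alpha$-PMMS extends its own version for $n$ agents, since a violation involves only two bundles.
So does $\alpha$-MMS, because $\mu^{n+1}(u^M, G \cup \{g^*\}) \geq \mu^n(u,G)$ for $M \geq u(G)$.

\begin{theorem} \label{thm:normalized}
Fix $n \geq 2$, let utilities be additive, and let $F^+$ extend $F$.
Suppose that some welfarist rule for $n+1$ agents can choose an allocation satisfying $F^+$ in every normalized positive-admitting profile on $G \cup \{g^*\}$.
Then, in every positive-admitting profile with $n$ agents on $G$, every MNW allocation satisfies $F$.
\end{theorem}

Together with Corollary~\ref{cor:constants}, this shows that for $n \geq 3$ agents and arbitrarily many goods, no welfarist rule achieves $\alpha$-PMMS with $\alpha > \pi_2$, $\alpha$-EFX with $\alpha > 0$, or $\alpha$-MMS with $\alpha > \pi_{n-1}$, even on normalized additive profiles.

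\begin{proof}[Proof of Theorem~\ref{thm:normalized}]
Let $\succeq$ be the welfare ordering of the rule, and suppose that the conclusion is false.
Take $\mathbf{v}$ and $A$ from Lemma~\ref{lem:isolate} with $i = 1$, and let $R := v_1(G) \geq 1$.
For each partial allocation $B \neq A$ of $G$, replace the zeros of $\mathbf{v}(B)$ by small positive numbers to obtain a positive vector $d(B) \geq \mathbf{v}(B)$ whose first coordinate is at most $R$, whose other coordinates are at most $1$, and whose product is less than $1$.
Let $\theta \in (0,1)$ be an upper bound on these products.
Choose $\eta \in (0, 1/R)$ such that $v_1^M \notin F^+_1(A^+)$ for all $M \geq 1/\eta - R$.

A \emph{state} is a positive vector $z \in \R^{n+1}$ such that one coordinate, whose index we denote by $k(z)$, equals $1$, all other coordinates are at most $\eta$, and $\Pi(z) \leq (\eta/R)^n$.
States exist, and in every state $i(z) \neq k(z)$ and $z_{i(z)} \leq \eta/R$.
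We claim that for every state $z$ there is a state $z' \succeq z$ such that $\Pi(z') \leq \theta\, \Pi(z)$ and, for all $j \neq k(z')$,
\begin{align} \label{eq:step}
z'_j \leq
\begin{cases}
R\, z_{i(z)} & \text{if } j \in \{i(z), k(z)\}; \\
z_j & \text{otherwise}.
\end{cases}
\end{align}

Since $F^+$ is anonymous, in proving the claim we may rename the agents so that $i(z) = 1$ and $k(z) = n+1$.
Consider the normalized profile $\mathbf{u}$ in which agent $n+1$ values only $g^*$, and each agent $j \leq n$ has $u_j = z_j v_j$ on $G$ and $u_j(g^*) = 1 - z_j v_j(G) > 0$.
The allocation $A^+$ has utility vector $z$.
It does not satisfy $F^+$, because $u_1 = z_1 v_1^M$ with $M = 1/z_1 - R$.
Hence the rule can choose an allocation $B \neq A^+$, and $\mathbf{u}(B) \succeq z$.
There are two cases.
\begin{itemize}
\item If $g^* \in B_{n+1}$, then $(B_1, \ldots, B_n)$ is a partial allocation of $G$ other than $A$. With $d := d(B_1, \ldots, B_n)$, let $z' := (z_1 d_1, \ldots, z_n d_n, 1)$.
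\item If $g^* \in B_\ell$ for some $\ell \leq n$, let $z'_\ell := 1$, $z'_{n+1} := \theta z_1/R$, and $z'_j := z_j v_j(G)$ for all other $j$. Here $\Pi(z')/\Pi(z) \leq R \cdot (\theta z_1/R)/z_\ell \leq \theta$, as $z_1 \leq z_\ell$.
\end{itemize}
In both cases $z'$ is positive, $\Pi(z') \leq \theta\,\Pi(z)$, and \eqref{eq:step} holds for every coordinate except the one that we set to $1$.
As $R z_1 \leq \eta$, the vector $z'$ is a state.
Moreover $z' \geq \mathbf{u}(B)$, so $z' \succeq \mathbf{u}(B) \succeq z$.
This proves the claim.

Applying the claim repeatedly, we obtain states $z^0 \preceq z^1 \preceq \cdots$ whose products decrease strictly to $0$.
Their least coordinates therefore tend to $0$.
Choose an agent $k$ for which $T := \{t : k(z^t) = k\}$ is infinite, and call the agents $i(z^t)$ and $k(z^t)$ \emph{active} at time $t$.
If an agent $j$ is active only finitely often, then $z^t_j$ is eventually non-increasing by \eqref{eq:step}.
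Suppose that $j \neq k$ is active infinitely often.
For large $t \in T$, let $r$ be the last time before $t$ at which $j$ is active.
Then $j$ differs from each of $k(z^{r+1}), \ldots, k(z^t)$, so \eqref{eq:step} gives $z^t_j \leq z^{r+1}_j \leq R \min_\ell z^r_\ell$.
Since $r \to \infty$ as $t \to \infty$, we have $z^t_j \to 0$ along $T$.
Finally, $z^t_k = 1$ for all $t \in T$.

Taking $s \in T$ large and then $t \in T$ sufficiently larger, we get $z^t \leq z^s$.
The two vectors have different products, so $z^s$ dominates $z^t$.
This contradicts $z^t \succeq z^s$.
\end{proof}

\subsection{Arbitrary Scale-Invariant Properties}

We now drop every assumption on the desired property other than scale invariance.
A \emph{property} is any set of pairs consisting of a profile and an allocation.
It is \emph{scale-invariant} if membership is unaffected when each agent's utility function is multiplied by a positive constant of her own.
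This allows for group fairness, efficiency requirements, and unequal entitlements.
As such a property may favor some agents, the Nash product must now be given weights and priorities.

A \emph{priority system} is an ordered partition of $N$ into nonempty classes, together with weights $w_i > 0$ for $i \in N$.
A positive vector $x$ \emph{beats} a vector $y \in [0,\infty)^n$ if $x \neq y$ and
$\prod_{i \in C} x_i^{w_i} > \prod_{i \in C} y_i^{w_i}$
for the first class $C$ on which $x$ and $y$ differ.

\begin{theorem} \label{thm:weighted}
Fix $n \geq 2$.
For every welfare ordering $\succeq$, there exists a priority system for which the following holds: if a positive vector $x$ beats every element of a finite set $X \subseteq [0,\infty)^n$, then there is a positive vector $\lambda$ such that $\lambda \circ x \succ \lambda \circ y$ for all $y \in X$.

Consequently, suppose that in every positive-admitting profile, the welfarist rule with ordering $\succeq$ can choose an allocation with a given scale-invariant property.
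Then, in any profile, an allocation has this property whenever its utility vector is positive and beats that of every other allocation.
\end{theorem}

\begin{proof}
The second statement follows from the first, because after the profile is rescaled by $\lambda$, the allocation in question is the only one that the rule can choose.

For the first statement, we pass to logarithms: for $y, y' \in \R^n$, write $y \succeq y'$ if this relation holds between their coordinatewise exponentials.
Call a set $P \subseteq \R^n$ \emph{rejectable} if for every finite $D \subseteq P$ there is $z \in \R^n$ with $z \succ z + d$ for all $d \in D$.
We choose the classes and their weights one class at a time.
At each stage, let $P$ be the set of $d \in \R^n$ that are nonzero on some class chosen so far and have a negative weighted sum on the first such class.
We maintain that $P$ is rejectable, which is true initially since $P = \emptyset$.

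Let $S \neq \emptyset$ be the set of agents not yet in a class.
Let $\R^S$ be the set of vectors that vanish outside $S$, and let $\Delta \subseteq \R^S$ be the probability simplex.
Note that $P + \R^S \subseteq P$.
It suffices to find $w \in \Delta$ such that
\begin{align} \label{eq:next}
P \cup \{ d \in \R^S : w \cdot d < 0 \}
\end{align}
is rejectable.
Indeed, if the next class is the support of $w$, with weights given by $w$, then \eqref{eq:next} is the new set $P$.

Suppose that there is no such $w$.
We derive a contradiction by an approachability argument in the manner of \citet{Blackwell56}, using the standard exponential potential \citep{CesaBianchiLu06}.
For each $w \in \Delta$, there are finite sets $C_w \subseteq P$ and $D_w \subseteq \{d \in \R^S : w \cdot d < 0\}$ such that
\begin{align} \label{eq:accept}
\text{for every } z \in \R^n, \text{ some } d \in C_w \cup D_w \text{ satisfies } z + d \succeq z.
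\end{align}
As $P$ is rejectable, $D_w \neq \emptyset$.
Pick $\delta_w > 0$ with $w \cdot d < -\delta_w$ for all $d \in D_w$.
These inequalities persist in a neighborhood of $w$.
By compactness, there are a finite set $W \subseteq \Delta$ and $\delta > 0$ such that for every $p \in \Delta$, some $w \in W$ satisfies $p \cdot d \leq -\delta$ for all $d \in D_w$.
Let $C := \bigcup_{w \in W} C_w$ and $D := \bigcup_{w \in W} D_w$, and let $K := \max_{d \in D} \|d\|_\infty \geq \delta$.

Put $\eta := \delta/(2K^2)$ and $\Phi(y) := \sum_{i \in S} e^{\eta y_i}$, and define $p(y) \in \Delta$ by $p_i(y) := e^{\eta y_i}/\Phi(y)$ for $i \in S$.
Since $e^a \leq 1 + a + a^2$ for $|a| \leq 1$, every $d \in D$ with $p(y) \cdot d \leq -\delta$ satisfies
\begin{align} \label{eq:potential}
\frac{\Phi(y+d)}{\Phi(y)} = \sum_{i \in S} p_i(y)\, e^{\eta d_i} \leq 1 - \eta\delta + \eta^2 K^2 = 1 - \frac{\eta\delta}{2}.
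\end{align}
Choose a positive integer $T$ with $|S| (1 - \eta\delta/2)^T < 1$, and let $y^0 \in \R^S$ equal $TK$ on every coordinate in $S$.
Let $Y \subseteq \R^S$ be the finite set of vectors obtained by adding at most $T$ elements of $D$, with repetition allowed, to $y^0$.
All vectors in $Y$ are nonnegative.
Since $Y + C$ is a finite subset of $P$, there is $z \in \R^n$ such that
\begin{align*}
z + y \succeq z \succ z + y + c \qquad \text{for all } y \in Y \text{ and } c \in C.
\end{align*}
Therefore, when \eqref{eq:accept} is applied at a point $z + y$ with $y \in Y$ and $w \in W$, the vector that it provides lies in $D_w$.

For $t = 0, \ldots, T-1$ in turn, choose $w \in W$ with $p(y^t) \cdot d \leq -\delta$ for all $d \in D_w$.
Then choose $d \in D_w$ with $z + y^t + d \succeq z + y^t$, and set $y^{t+1} := y^t + d \in Y$.
By transitivity, $z + y^T \succeq z + y^0$.
On the other hand, \eqref{eq:potential} gives $\Phi(y^T) < e^{\eta TK}$, so $y^T_i < TK = y^0_i$ for all $i \in S$.
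Thus $z + y^0 \succ z + y^T$, a contradiction.

The construction therefore ends with a priority system whose set $P$ is rejectable.
Let $x$ and $X$ be as in the statement.
For $y \in X$, obtain $\hat{y}$ by replacing the zeros of $y$ with positive numbers so small that $x$ still beats $\hat{y}$.
This is possible because $y$ has no zeros on the classes preceding the first one on which it differs from $x$.
Then $\log \hat{y} - \log x \in P$, so there is $z$ with $z \succ z + \log \hat{y} - \log x$ for all $y \in X$.
Setting $\lambda_i := e^{z_i}/x_i$ and returning to the original coordinates, we get $\lambda \circ x \succ \lambda \circ \hat{y} \succeq \lambda \circ y$ for all $y \in X$.
\end{proof}

For closed criteria that give every agent some protection against every other, both the priority classes and the restriction on ties disappear.
This gives a version of Theorem~\ref{thm:main} for agents with unequal entitlements.

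\begin{corollary} \label{cor:weighted}
Let utilities be additive, and let $F$ be a scale-invariant and closed criterion that need not be anonymous.
Assume that for all distinct $i, j \in N$, there are an allocation $A$ with no empty bundle and a function $u \notin F_i(A)$ that vanishes outside $A_i \cup A_j$ and has $u(A_i) > 0$.
Then some welfarist rule guarantees $F$ if and only if there are weights $w_1, \ldots, w_n > 0$ such that, in every positive-admitting profile, every allocation maximizing $\prod_{\ell \in N} u_\ell(A_\ell)^{w_\ell}$ satisfies $F$.
\end{corollary}

\begin{proof}
The ``if'' direction is clear.
For the converse, take the priority system given by Theorem~\ref{thm:weighted}.
Suppose that it has at least two classes.
Pick $i$ in the last class and $j$ in the first, and take $A$ and $u$ as in the assumption.
By closedness, we may perturb $u$ on $A_i$ so that it is positive on every good of $A_i$.
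Let agent $i$ have utility function $u$, and let $u_\ell(S) := |S \cap A_\ell|$ for $\ell \neq i$.
In an allocation $B \neq A$, no agent other than $i$ is better off than in $A$.
If $j$ is worse off, then $\mathbf{u}(A)$ beats $\mathbf{u}(B)$ on the first class.
Otherwise $j$ keeps all of $A_j$, so $i$ gains no good that she values.
Since some agent loses a good of her own, $\mathbf{u}(A)$ then dominates $\mathbf{u}(B)$, and hence beats it.
By Theorem~\ref{thm:weighted}, $A$ satisfies $F$, a contradiction.

So there is a single class, with positive weights $w$.
Suppose that an allocation $A$ maximizes the weighted product in a positive-admitting profile, and that $u_i \notin F_i(A)$.
The construction in the proof of Lemma~\ref{lem:isolate} for this particular agent $i$ does not use anonymity.
Its two cases remain valid when the $\ell$-th factor of each product is raised to the power $w_\ell$, with the bound $\gamma$ replaced by $\gamma^{w_i}$.
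It yields a profile in which $A$ has a positive utility vector, is the unique maximizer of the weighted product, and does not satisfy $F$.
This contradicts Theorem~\ref{thm:weighted}.
\end{proof}

\end{document}
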